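\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mA}{\bm{A}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\hmC}{\hat{\mC}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
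\newcommand{\Pboot}[1]{\mathbb{P}_{*}\left\{#1\right\}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

\title{CERTIFYING ACTIVE SUBSPACES WITH THE BOOTSTRAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active subspace is usually estimated from a few random gradients, and its accuracy is judged by how far it moves under bootstrap resampling. The theory behind this practice, here and in principal component analysis, needs conditions on the unknown distribution, and the bootstrap can be inconsistent in high dimensions. We prove that it nevertheless bounds the error for every function, every input density and every dimension. With $N$ gradients, the following holds except with probability $\delta$. Whenever all replicates have relative spectral gap at least $\gamma$ and lie within distance $\hat r$ of the estimate, the estimate is within $30\hat r/\sqrt{\gamma}$ of the exact active subspace of a nearby problem. That problem is obtained by removing a fixed set of inputs of probability $O(\log(1/\delta)/N)$. Bootstrap eigenvalue intervals are valid in a similar sense after a correction that is quadratic in the bootstrap subspace distances. Conversely, if Monte Carlo is accurate, the bootstrap confirms this with only a logarithmic factor more gradients. Examples show that the power of $\gamma$, the removed probability, the quadratic correction and the logarithmic factor all have the right order. The absolute constants in our hypotheses are large.
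\end{abstract}

\section{Introduction}
\label{sec:intro}

Many simulations with hundreds of inputs respond mainly to a few linear combinations of those inputs. The active subspace method~\cite{cdw} looks for these combinations among the leading eigenvectors of the second moment matrix of the gradient. Each gradient costs at least one run of the simulation, so the matrix is estimated from a small random sample, often smaller than the number of inputs. The user must then decide from that same sample whether to trust the result.

Constantine and Gleich~\cite{cg} treat this question in two ways. Their a priori bounds depend on the largest gradient and on the true eigenvalues, which the user does not know. For computation they recommend the bootstrap: resample the gradients, recompute the eigenpairs, look for a gap between the resulting eigenvalue intervals, and measure how far the subspace moves. They give no theorem for this recipe, and they name two reasons for caution. The sample may be unrepresentative, and the eigenvalue estimates are biased. Applications likewise treat the output as evidence without a confidence level~\cite{czc}.

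Both concerns are real. No procedure can account for gradients in a region it has not visited, and the bootstrap distribution of sample eigenvalues can be wrong when the dimension is comparable to the sample size~\cite{ekp}. We therefore ask what one would ask of any a posteriori error estimator: \emph{when the bootstrap reports a small error, is the error small?}

We show that it is, with no assumption on the function, its moments, its spectrum or the dimension. The two concerns above determine the form of the answer. An unrepresentative sample costs a backward error, namely the removal of inputs of total probability $O(\log(1/\delta)/N)$. Bias costs a factor $\gamma^{-1/2}$, where $\gamma$ is the relative gap seen in the replicates. Both costs are necessary. The proofs never use that the sampled vectors are gradients, so the results apply to uncentered principal component analysis of arbitrary independent, identically distributed data.

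Section~\ref{sec:setup} defines the procedure and reviews earlier work. Section~\ref{sec:main} proves the guarantees for subspaces and eigenvalues, and a converse. Section~\ref{sec:prac} discusses their use and limitations, and Section~\ref{sec:examples} shows that they are sharp.

\paragraph{Notation}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. A symmetric $m\times m$ matrix $\mM$ has eigenvalues $\lambda_1(\mM)\ge\dots\ge\lambda_m(\mM)$. The span of its first $n$ eigenvectors is $\sV_n(\mM)$, with ties broken by a fixed measurable rule. Its compression to a subspace $\sU$ is $\mM|_{\sU}$. For subspaces of equal dimension, $\dist$ is the norm of the difference of their orthogonal projectors, so $\dist\le1$. All sets and functions are measurable, and logarithms are natural.

\section{Active subspaces and their replicates}
\label{sec:setup}

Let $\rho$ be a probability density on $\R^m$, and write $\rho(S)=\int_S\rho\,d\vx$. Let $\vg=\nabla f$, or more generally let $\vg:\R^m\to\R^m$ be any measurable map. The $n$-dimensional active subspace is $\sV_n(\mC)$, where
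\begin{equation}
\mC=\int \vg\,\vg^T\rho\,d\vx .
\end{equation}
We do not assume that this integral exists. The Monte Carlo estimate from a sample $X=(\vx_1,\dots,\vx_N)$ of independent draws from $\rho$ is
\begin{equation}
\label{eq:chat}
\hmC=\frac1N\sum_{j=1}^N\vg(\vx_j)\,\vg(\vx_j)^T .
\end{equation}
A bootstrap resample $X^*$ consists of $N$ uniform draws from $X$ with replacement~\cite{efron}. Formula \eqref{eq:chat} applied to $X^*$ gives a replicate $\mC^*$. We write $\mathbb{P}_*$ for probability over one resample, given $X$.

The procedure of~\cite{cg} computes $B$ replicates $\mC^*_1,\dots,\mC^*_B$, independently given $X$. For positive semidefinite $\mM\ne0$ and $1\le n<m$, define
\[
\gap_n(\mM)=\frac{\lambda_n(\mM)-\lambda_{n+1}(\mM)}{\lambda_1(\mM)},
\]
and set $\gap_n(0)=0$. We summarize the replicates by
\begin{equation}
\label{eq:stats}
\hat\gamma_n=\min_b\,\gap_n(\mC_b^*),\qquad
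\hat r_n=\max\Bigl\{\xi,\ \max_b\,\dist\bigl(\sV_n(\mC_b^*),\sV_n(\hmC)\bigr)\Bigr\}.
\end{equation}
Here $\xi>0$ is an arbitrarily small fixed tolerance, which spares us the case $\hat r_n=0$. No constant below depends on it. If the min/max bootstrap intervals for $\lambda_n$ and $\lambda_{n+1}$ are separated, then $\hat\gamma_n$ is at least their separation divided by the upper end of the interval for $\lambda_1$.

To describe backward error, fix $\tau\in(0,1)$. Call $S\subseteq\R^m$ \emph{admissible} if $\rho(S)\ge1-\tau$ and $\int_S\|\vg\|^2\rho\,d\vx<\infty$. For such a set, let
\begin{equation}
\mC_S=\frac1{\rho(S)}\int_S\vg\,\vg^T\rho\,d\vx .
\end{equation}
This is the exact matrix for the same function with its inputs conditioned to lie in $S$. Admissible sets always exist.

\subsection{Related literature}

The a priori bounds of~\cite{cg} were extended to depend on an intrinsic dimension by Holodnak, Ipsen and Smith~\cite{his} and by Lam, Zahm, Marzouk and Willcox~\cite{lzmw}. They still involve unknown properties of $f$.

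Beran and Srivastava~\cite{bs} justify the bootstrap for eigenvalues and eigenvectors in fixed dimension. Naumov, Spokoiny and Ulyanov~\cite{nsu} give finite sample results for spectral projectors of Gaussian data. The closest work to ours is by Jirak and Wahl~\cite{jw}, who replace Gaussianity by moment bounds on the Karhunen--Lo\`eve coefficients, a nondegeneracy condition and a relative rank condition. Yao and Lopes~\cite{yl} obtain rates for eigenvalues. El Karoui and Purdom~\cite{ekp} document failures in high dimensions, and D\"ornemann and Lopes~\cite{dl} design a different bootstrap for a regime in which the usual one fails. Austern and Syrgkanis~\cite{as} treat general statistics under stability conditions. The positive results in these papers approximate a whole sampling distribution, which is more than we prove. In exchange for a constant factor and a backward error, we need none of their hypotheses. We know of no earlier guarantee for the bootstrap subspace distance that holds for all distributions.

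Resampling also gives nonasymptotic confidence balls for a mean in a fixed norm, under assumptions such as boundedness or symmetry~\cite{abr,ms}. Applied to $\hmC$, such a ball bounds the subspace error by a multiple of $\|\mC^*-\hmC\|$ divided by the gap. This can be far larger than the bootstrap subspace distance. For an index model, for example, the subspace does not move while the matrix fluctuates at order $N^{-1/2}$.

The need for some backward error goes back to Bahadur and Savage~\cite{bahadur}. The matrices $\mC_S$ form, up to closure, a zonoid trimmed region in the sense of Koshevoy and Mosler~\cite{km}. Our use of convexity to avoid dimension factors is inspired by Csisz\'ar's form of Sanov's theorem~\cite{csiszar}. One step compares the bootstrap output of two independent samples, a criterion studied for bagged posteriors by Huggins and Miller~\cite{hm}.

\section{Certifying active subspaces}
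\label{sec:main}

Fix $\delta\in(0,1/2]$. Except in Section~\ref{sec:converse}, we assume
\begin{equation}
\label{eq:standing}
N\ge1760\log(60/\delta),\qquad B\ge(60/\delta)^9,\qquad \tau=\frac{303\log(9/\delta)}{N}.
\end{equation}
The constants are not optimized. What matters is that these conditions involve none of $f$, $\rho$, $m$, $n$ or the gap, and that replicates cost no gradient evaluations.

\begin{theorem}
\label{thm:main}
Let $1\le n<m$ and $0<\gamma\le1$. There is a nonrandom admissible set $S$ for which the following holds with probability at least $1-\delta$. If $\hat\gamma_n\ge\gamma$, then
\begin{equation}
\label{eq:main}
\dist\bigl(\sV_n(\hmC),\sV_n(\mC_S)\bigr)\le\frac{30\,\hat r_n}{\sqrt\gamma}.
\end{equation}
If in addition the right side is at most one, then $\gap_n(\mC_S)>\gamma/2$.
\end{theorem}

The proof has three parts. The replicates cluster around a subspace that depends on the sample, and Lemma~\ref{lem:center} replaces it by a nonrandom subspace. Lemma~\ref{lem:convex} shows that a nonrandom open convex set that captures the replicates must contain some $\mC_S$. Lemma~\ref{lem:cone} supplies a convex set on which the leading eigenspace is controlled.

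Throughout we put $\eta=(\delta/60)^8$. By \eqref{eq:standing},
\begin{equation}
\label{eq:eta}
e^{-N/220}\le\eta,\qquad (1-\eta)^B\le e^{-60/\delta}\le\delta/60 .
\end{equation}
The first lemma uses the following consequence of Borell's reverse hypercontractive inequality~\cite{borell}.

\begin{theorem}[Mossel, O'Donnell, Regev, Steif and Sudakov {\cite[Section 3]{morss}}]
\label{thm:morss}
Let $E,E'\subseteq\{-1,1\}^N$ both have uniform measure $p$, and let $0\le c<1$. Let $\sigma$ be uniform, and obtain $\sigma'$ by flipping each coordinate independently with probability $(1-c)/2$. Then $\Prob{\sigma\in E,\ \sigma'\in E'}\ge p^{2/(1-c)}$.
\end{theorem}

\begin{lemma}
\label{lem:center}
Let $T$ map samples to a separable metric space $(\Theta,d)$. Suppose that $r(X)\in[0,\infty]$ satisfies $\Pboot{d(T(X^*),T(X))>r(X)}\le\eta$ for every $X$. Then there is a nonrandom $\theta\in\Theta$ such that
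\[
\Prob{d(T(X),\theta)>7r(X)}\le\delta/9 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a replicate can be generated from two thirds of the sample.}
Give each index $1,\dots,N$ an independent Poisson count with mean $\log3$. The set $J$ of indices with positive count contains each index independently with probability $2/3$. List each index as many times as its count, and shuffle the list. Given its length, the entries are independent and uniform. If the length is at least $N$, apply $T$ to the points named by the first $N$ entries. Otherwise return a fixed element of $\Theta$.

The result has the form $\Phi(J,X_J,\omega)$, where $X_J$ denotes the points indexed by $J$ and $\omega$ is randomness independent of $(J,X)$. By the Chernoff bound, the list is too short with probability at most
\[
\exp\bigl(-N(\log3-1-\log\log3)\bigr)\le e^{-N/220}\le\eta .
\]
Hence, for every fixed $X$,
\begin{equation}
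\label{eq:link}
\mathbb{P}_{J,\omega}\bigl\{d(\Phi(J,X_J,\omega),T(X))>r(X)\bigr\}\le2\eta .
\end{equation}

\emph{Step 2: choice of $\theta$.}
Let $\varepsilon=\sqrt{10}\,\eta^{1/8}$, and choose $r_0$ with $\Prob{r<r_0}\le\varepsilon\le\Prob{r\le r_0}$. If $r_0=\infty$, any $\theta$ works. Otherwise let $A=\{X:r(X)\le r_0\}$ and $a=\mathbb{P}(A)\ge\varepsilon$.

Color the indices independently and uniformly with colors $1,2,3$. Let $J_i$ be the set of indices whose color is not $i$, so each $J_i$ has the law of $J$. Define the \emph{free chain} as follows. Draw a sample $X^1$, redraw its points of color 1 to get $X^2$, and redraw the points of color 2 in $X^2$ to get $X^3$. The \emph{conditioned chain} is the same, except that each of the three draws is conditioned to produce a sample in $A$. Its redraws are Gibbs updates. So each $X^i$ in the conditioned chain has the law of $X$ given $A$, whatever the coloring.

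On paths in $A$, the density of the conditioned chain with respect to the free chain is $1/(a u_1u_2)$. Here $u_i$ is the probability that a free redraw of color $i$ in $X^i$ lands in $A$. In the conditioned chain, the event $u_i<a/5$ has probability $\E[u_i\mathbf{1}\{u_i<a/5\}]/a\le1/5$, where the expectation is over a free sample.

With independent $\omega_1,\omega_2,\omega_3$, put
\[
\Phi_3=\Phi(J_3,X^1_{J_3},\omega_3),\qquad
\Phi_i=\Phi(J_i,X^i_{J_i},\omega_i)=\Phi(J_i,X^{i+1}_{J_i},\omega_i)\quad(i=1,2).
\]
In the conditioned chain, \eqref{eq:link} shows that each of the five steps in the sequence
\[
\Phi_3,\quad T(X^1),\quad \Phi_1,\quad T(X^2),\quad \Phi_2,\quad T(X^3)
\]
has length greater than $r_0$ with probability at most $2\eta$. So with probability at least $1-10\eta-2/5\ge1/2$, we have $d(\Phi_3,T(X^3))\le5r_0$ and the density is at most $25/a^3$. In the free chain, therefore,
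\[
\Prob{X^3\in A,\ d(\Phi_3,T(X^3))\le5r_0}\ge a^3/50 .
\]
In that chain $X^3$ retains from $X^1$ only the points of color 3, which $\Phi_3$ does not use. Thus $X^3$ is an ordinary sample, independent of $\Phi_3$. By Fubini's theorem there is a $\theta$ such that
\[
A_1=\{X\in A:d(T(X),\theta)\le5r_0\}
\]
has probability at least $\varepsilon^3/50$.

\emph{Step 3: few samples are far from $\theta$.}
Let $A_2=\{X:d(T(X),\theta)>6r_0+r(X)\}$. By \eqref{eq:link}, the event $d(\Phi,\theta)\le6r_0$ has probability at least $1-2\eta$ when $X\in A_1$, and at most $2\eta$ when $X\in A_2$.

Draw $2N$ independent points $\vx_j^{+},\vx_j^{-}$ from $\rho$ and hold them fixed. For $\sigma\in\{-1,1\}^N$ let $X^\sigma=(\vx_j^{\sigma_j})_j$. Let
\[
E=\{\sigma:X^\sigma\in A_1,\ X^{-\sigma}\in A_2\},
\]
and let $p$ be its uniform measure. Apply Theorem~\ref{thm:morss} with $E'=-E$ and $c=1/3$. The set on which $\sigma$ and $\sigma'$ agree has the law of $J$. It is independent of $\sigma$, and it is also independent of $\sigma'$. On this set $X^\sigma$ and $X^{\sigma'}$ coincide, so they give the same value of $\Phi$. Now $\sigma\in E$ implies $X^\sigma\in A_1$, and $\sigma'\in E'$ implies $X^{\sigma'}\in A_2$. Therefore
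\[
p^3\le\Prob{\sigma\in E,\ d(\Phi,\theta)>6r_0}+\Prob{\sigma'\in E',\ d(\Phi,\theta)\le6r_0}\le4\eta p .
\]
Thus $p\le2\sqrt\eta$. Averaging over the $2N$ points gives $\mathbb{P}(A_1)\mathbb{P}(A_2)\le2\sqrt\eta$, and so $\mathbb{P}(A_2)\le100\sqrt\eta/\varepsilon^3=\varepsilon$. Outside $A_2\cup\{r<r_0\}$ we have $d(T(X),\theta)\le7r(X)$. Finally, $2\varepsilon=2\sqrt{10}\,\delta/60\le\delta/9$.
\end{proof}

The point $\theta$ might be biased. The next lemma connects the replicates to the exact matrices.

\begin{lemma}
\label{lem:convex}
Let $\sK$ be a nonrandom open convex set of symmetric matrices that contains $\mC_S$ for no admissible $S$. Then
\[
\mathbb{P}\bigl\{\,\Pboot{\mC^*\in\sK}\ge1-\eta\,\bigr\}\le2\delta/9 .
\]
\end{lemma}

\begin{proof}
Assume that $\sK$ is nonempty, and let $\kappa=3\log(9/\delta)$. Then $1\le\kappa\le N/200$, $\tau=101\kappa/N$ and $e^{-\kappa/3}=\delta/9$.

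\emph{Step 1: reduction to one dimension.}
The set $\sD$ of all $\mC_S$ is convex. To see this, take admissible $S_0,S_1$ and $\alpha\in[0,1]$. The function
\[
u=(1-\tau)\bigl[(1-\alpha)\mathbf{1}_{S_0}/\rho(S_0)+\alpha\mathbf{1}_{S_1}/\rho(S_1)\bigr]
\]
has values in $[0,1]$. Lyapunov's convexity theorem~\cite{lind} states that, for a finite atomless measure and an integrable vector-valued $F$, every integral $\int uF$ with $0\le u\le1$ equals $\int_SF$ for some set $S$. Apply it on $S_0\cup S_1$ with $F=(1,\vg\vg^T)$. This gives an admissible $S$ with $\mC_S=(1-\alpha)\mC_{S_0}+\alpha\mC_{S_1}$.

By separation, there is an affine function $\ell$ with $\ell<0$ on $\sK$ and $\ell\ge0$ on $\sD$. Put $Z(\vx)=\ell(\vg(\vx)\vg(\vx)^T)$. Then $\int_SZ\rho\,d\vx\ge0$ for all admissible $S$. Also, $\mC^*\notin\sK$ whenever the sum of $Z$ over the resample is nonnegative.

Choose a number $q$ and a set $U$ with $\{Z>q\}\subseteq U\subseteq\{Z\ge q\}$ and $\rho(U)=100\kappa/N$. The set $U^c\cap\{\|\vg\|\le R\}$ is admissible for all large $R$. Since $Z\le q$ on $U^c$, monotone convergence gives $\int_{U^c}Z\rho\,d\vx\ge0$, and hence $q\ge0$. If $q=0$, then $Z\ge0$ almost surely and we are done. Otherwise $Y=\min(Z,q)/q$ satisfies
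\[
Y\le1,\qquad \E Y\ge0,\qquad \Prob{Y=1}\ge100\kappa/N .
\]
By continuity there is $\vartheta\in(0,1/10]$ such that $V=\vartheta Y$ has $\E\min(V^2,1)=\kappa/N$. If the sum of $V$ over a resample is positive, so is the sum of $Z$.

\emph{Step 2: two properties of a typical sample.}
Let $s=\min(V^2,1)$, $w=\max(1+V,0)$ and $h=Vw$. Considering $V\ge-1$ and $V<-1$ separately, we find
\[
h\ge V+s,\qquad h\ge-\tfrac14,\qquad h^2\le1.21\,s,\qquad (w-1)^2=s,\qquad wV^2\le1.1\,s .
\]
In particular $\E h\ge\kappa/N$. Since $e^t\le1+t+0.55t^2$ for $t\le1/4$, we get $\E e^{-0.7h}\le\exp(-0.373\kappa/N)$. Let a subscript $j$ denote evaluation at $\vx_j$. Markov's inequality and the Chernoff bound give
\[
\mathbb{P}\Bigl\{\sum_jh_j\le\kappa/20\Bigr\}\le e^{-0.338\kappa}\le\delta/9,
\qquad
\mathbb{P}\Bigl\{\sum_js_j\ge2\kappa\Bigr\}\le(e/4)^{\kappa}\le\delta/9 .
\]
Fix a sample for which neither event occurs. It remains to show $\Pboot{\mC^*\notin\sK}>\eta$.

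\emph{Step 3: tilting the resample.}
The mean $\bar w$ of the $w_j$ satisfies $|\bar w-1|\le\sqrt{2\kappa/N}\le0.1$. Let $\mathbb{Q}$ be the law of a resample whose $N$ independent draws pick index $j$ with probability $w_j/(N\bar w)$. The second moment of $d\mathbb{Q}/d\mathbb{P}_*$ under $\mathbb{P}_*$ is
\[
\Bigl(1+\frac{\sum_j(w_j-\bar w)^2}{N\bar w^2}\Bigr)^N\le\Bigl(1+\frac{2\kappa}{0.81N}\Bigr)^N\le e^{5\kappa/2}.
\]
Under $\mathbb{Q}$, the sum of $V$ over the resample has mean $\sum_jh_j/\bar w\ge\kappa/22$ and variance at most $\sum_jw_jV_j^2/\bar w\le5\kappa/2$. By Cantelli's inequality it is positive with probability at least $\kappa/(\kappa+1210)\ge1/1211$. The Cauchy--Schwarz inequality now gives
\[
\Pboot{\mC^*\notin\sK}\ge1211^{-2}e^{-5\kappa/2}=1211^{-2}\,3^{-15}\,\delta^{15/2}>(\delta/60)^8=\eta .\qedhere
\]
\end{proof}

Matrices with a given gap and nearly the same leading eigenspace do not form a convex set. We enclose them in a convex set defined by a Lyapunov inequality, of the kind that appears in the inertia theorem~\cite{os}. We also use two elementary bounds. If $\mM$ is positive semidefinite and $\dist(\sV_n(\mM),\sU)\le d$, then
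\begin{equation}
\label{eq:compress}
\lambda_{\min}(\mM|_{\sU})\ge(1-d^2)\lambda_n(\mM),\qquad
\lambda_{\max}(\mM|_{\sU^\perp})\le\lambda_{n+1}(\mM)+d^2\lambda_1(\mM).
\end{equation}
Both follow by splitting a unit vector along $\sV_n(\mM)$ and its complement.

\begin{lemma}
\label{lem:cone}
Let $\sU$ be an $n$-dimensional subspace, and suppose that $t=d\sqrt{8/\gamma}$ lies in $(0,1)$. There is an open convex set $\sK$ of symmetric matrices such that, for positive semidefinite $\mM$:
\begin{enumerate}
\item[(a)] if $\gap_n(\mM)\ge\gamma$ and $\dist(\sV_n(\mM),\sU)\le d$, then $\mM\in\sK$;
\item[(b)] if $\mM\in\sK$, then $\gap_n(\mM)>\gamma/2$ and $\dist(\sV_n(\mM),\sU)\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mP$ project onto $\sU$, and let $\mD=t^2\mP-(\mI-\mP)$. Define $\sK$ by the two conditions
\begin{gather}
\lambda_{\min}(\mM|_{\sU})-\lambda_{\max}(\mM|_{\sU^\perp})>\tfrac12\gamma\lambda_1(\mM),\label{eq:k1}\\
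\text{there is $\mu\in\R$ with }\ \vv^T(\mM-\mu\mI)\mD\vv>0\ \text{ for all }\vv\ne0 .\label{eq:k2}
\end{gather}
The first compares a concave function of $\mM$ with a convex one. The second defines the projection of an open convex set of pairs $(\mM,\mu)$. Thus $\sK$ is open and convex.

(a) Write $\lambda_i=\lambda_i(\mM)$. By \eqref{eq:compress}, the left side of \eqref{eq:k1} is at least $(\gamma-2d^2)\lambda_1$. Since $d^2<\gamma/8$, condition \eqref{eq:k1} holds.

For \eqref{eq:k2}, take $\mu=(\lambda_n+\lambda_{n+1})/2$ and $\mA=\mM-\mu\mI$. The eigenvalues of $|\mA|=(\mA^2)^{1/2}$ lie in $[\gamma\lambda_1/2,\lambda_1]$. Let $\langle\vu,\vv\rangle_A=\vu^T|\mA|\vv$, and let $\mQ$ project onto $\sV_n(\mM)$. Then $\mQ$ is also an orthogonal projector for this inner product, and
\[
\vu^T\mA\vv=\langle\mQ\vu,\mQ\vv\rangle_A-\langle(\mI-\mQ)\vu,(\mI-\mQ)\vv\rangle_A .
\]
For $\vy\in\sU$ we have $\|(\mI-\mQ)\vy\|_A\le\sqrt{\lambda_1}\,d\|\vy\|\le(t/2)\|\vy\|_A$. Likewise $\|\mQ\vz\|_A\le(t/2)\|\vz\|_A$ for $\vz\in\sU^\perp$. Hence
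\[
\vy^T\mA\vy\ge(1-\tfrac{t^2}2)\|\vy\|_A^2,\qquad
-\vz^T\mA\vz\ge(1-\tfrac{t^2}2)\|\vz\|_A^2,\qquad
|\vy^T\mA\vz|\le t\|\vy\|_A\|\vz\|_A .
\]
For $\vv=\vy+\vz\ne0$, the arithmetic-geometric mean inequality then gives
\[
\vv^T\mA\mD\vv=t^2\vy^T\mA\vy-\vz^T\mA\vz-(1-t^2)\vy^T\mA\vz
\ge\tfrac12(1-t^2)\bigl(t^2\|\vy\|_A^2+\|\vz\|_A^2\bigr)>0 .
\]

(b) The gap bound follows from \eqref{eq:k1} and the Courant--Fischer theorem. Let $\mA=\mM-\mu\mI$ with $\mu$ from \eqref{eq:k2}. That condition shows that $\mA$ is nonsingular, and that $\vv(s)^T\mD\vv(s)$ is strictly increasing along $\vv(s)=e^{s\mA}\vv$ for every $\vv\ne0$.

If $\vv\ne0$ lies in the positive spectral subspace of $\mA$, then $\vv(s)\to0$ as $s\to-\infty$, so $\vv^T\mD\vv>0$. Similarly $\vv^T\mD\vv<0$ on the negative spectral subspace. These subspaces therefore have dimensions at most $n$ and $m-n$, and so exactly $n$ and $m-n$. The positive one is $\sV_n(\mM)$. For a unit vector $\vv$ in it, $\vv^T\mD\vv>0$ says that $\|(\mI-\mP)\vv\|<t\|\mP\vv\|\le t$.
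\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the score of a replicate to be $\dist(\sV_n(\mC^*),\sV_n(\hmC))$ if $\gap_n(\mC^*)\ge\gamma$, and $\infty$ otherwise. Let $q(X)$ be the smallest $q\in[0,\infty]$ with $\Pboot{\text{score}>q}\le\eta$, and put $r=\max(\xi,q)$. A replicate has score at least $q$ with probability at least $\eta$. By \eqref{eq:eta}, except with probability $\delta/60$,
\begin{equation}
\label{eq:ev1}
\hat\gamma_n\ge\gamma\quad\text{implies}\quad r\le\hat r_n .
\end{equation}
Lemma~\ref{lem:center} with $T(X)=\sV_n(\hmC)$ gives a nonrandom subspace $\sU$ such that, except with probability $\delta/9$,
\begin{equation}
\label{eq:ev2}
\dist(\sV_n(\hmC),\sU)\le7r .
\end{equation}
Choose $r_1\in[\xi,\infty]$ with $\Prob{r<r_1}\le\delta/2\le\Prob{r\le r_1}$. Let $G$ be the event that \eqref{eq:ev1}, \eqref{eq:ev2} and $r\ge r_1$ all hold. Its probability is at least $1-\delta$.

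If $30r_1>\sqrt\gamma$, take any admissible $S$. On $G$, the condition $\hat\gamma_n\ge\gamma$ makes the right side of \eqref{eq:main} exceed one, so there is nothing to prove.

Otherwise Lemma~\ref{lem:cone} applies with $d=8r_1$ and gives a nonrandom set $\sK$. With probability at least $\delta/2-\delta/9>2\delta/9$, we have both $r\le r_1$ and \eqref{eq:ev2}. For such a sample, every replicate with score at most $r$ lies in $\sK$ by Lemma~\ref{lem:cone}(a). Hence $\Pboot{\mC^*\in\sK}\ge1-\eta$. By Lemma~\ref{lem:convex}, $\sK$ must contain $\mC_S$ for some admissible $S$. Lemma~\ref{lem:cone}(b) gives $\gap_n(\mC_S)>\gamma/2$. On $G$, if $\hat\gamma_n\ge\gamma$, it also gives
\[
\dist\bigl(\sV_n(\hmC),\sV_n(\mC_S)\bigr)\le7r+\frac{8\sqrt8\,r_1}{\sqrt\gamma}\le\frac{30\,\hat r_n}{\sqrt\gamma}.\qedhere
\]
\end{proof}

Under the boundedness assumption of~\cite{cg}, the backward error becomes a forward error of order $1/N$, with no factor $\log m$.

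\begin{corollary}
\label{cor:bounded}
Assume $\|\vg\|\le L$. With probability at least $1-\delta$, if $\hat\gamma_n\ge\gamma$, then
\[
\dist\bigl(\sV_n(\hmC),\sV_n(\mC)\bigr)\le\frac{30\,\hat r_n}{\sqrt\gamma}+\frac{4\tau L^2}{\gamma\lambda_1(\mC)} .
\]
\end{corollary}

\begin{proof}
We may assume that the right side is at most one. Take $S$ from Theorem~\ref{thm:main} and put $\mM=\rho(S)\mC_S$. Then $\mC-\mM$ is positive semidefinite with norm at most $\tau L^2\le\lambda_1(\mC)/4$. Hence
\[
\lambda_n(\mC)-\lambda_{n+1}(\mM)\ge\lambda_n(\mM)-\lambda_{n+1}(\mM)\ge\gamma\lambda_1(\mM)/2\ge\gamma\lambda_1(\mC)/4 .
\]
The Davis--Kahan theorem~\cite{dk} bounds $\dist(\sV_n(\mC),\sV_n(\mM))$ by $\|\mC-\mM\|$ divided by the leftmost quantity. Add \eqref{eq:main}.
\end{proof}

\subsection{Eigenvalues}

The min/max eigenvalue intervals of~\cite{cg} can miss their targets because of bias. The subspace distances, which the procedure already computes, bound that bias. No gap condition is needed. Set $\hat r_0=\hat r_m=0$, and for $1\le j\le m$ define
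\begin{equation}
\label{eq:interval}
\hat\lambda_j^{-}=(1-64\hat r_j^2)\min_b\lambda_j(\mC_b^*),\qquad
\hat\lambda_j^{+}=\max_b\bigl[\lambda_j(\mC_b^*)+64\hat r_{j-1}^2\,\lambda_1(\mC_b^*)\bigr].
\end{equation}

\begin{theorem}
\label{thm:eig}
For each $j$, with probability at least $1-\delta$,
\[
\hat\lambda_j^{-}\le\sup_S\lambda_j(\mC_S)\qquad\text{and}\qquad
\inf_S\lambda_j(\mC_S)\le\hat\lambda_j^{+},
\]
where $S$ ranges over admissible sets. If $\|\vg\|\le L$, these inequalities imply
\[
\hat\lambda_j^{-}-\tau L^2\le\lambda_j(\mC)\le\hat\lambda_j^{+}+\tau L^2 .
\]
\end{theorem}

\begin{proof}
Let $\varphi$ be a nonrandom real convex function on symmetric matrices. The set $\{\mM:\varphi(\mM)<\inf_S\varphi(\mC_S)\}$ is open and convex and contains no $\mC_S$. By Lemma~\ref{lem:convex} and \eqref{eq:eta}, except with probability $2\delta/9+\delta/60$,
\begin{equation}
\label{eq:phi}
\inf_S\varphi(\mC_S)\le\max_b\varphi(\mC_b^*).
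\end{equation}

For $1\le i<m$, apply Lemma~\ref{lem:center} to $\sV_i(\hmC)$, taking $r$ to be the $(1-\eta)$-quantile of the bootstrap subspace distance. As in \eqref{eq:ev1}, $r\le\hat r_i$ except with probability $\delta/60$. So there is a nonrandom $\sU_i$ such that, except with probability $\delta/9+\delta/60$,
\begin{equation}
\label{eq:near}
\dist(\sV_i(\mC_b^*),\sU_i)\le8\hat r_i\qquad\text{for all }b .
\end{equation}
For $i=0$ and $i=m$ this is trivial.

For the lower end, take $\varphi(\mM)=-\lambda_{\min}(\mM|_{\sU_j})$. By \eqref{eq:compress}, \eqref{eq:near}, \eqref{eq:phi} and the Courant--Fischer theorem,
\[
\hat\lambda_j^-\le\min_b\lambda_{\min}(\mC_b^*|_{\sU_j})\le\sup_S\lambda_{\min}(\mC_S|_{\sU_j})\le\sup_S\lambda_j(\mC_S).
\]
For the upper end, take $\varphi(\mM)=\lambda_{\max}(\mM|_{\sU_{j-1}^\perp})$. The same facts give
\[
\inf_S\lambda_j(\mC_S)\le\inf_S\varphi(\mC_S)\le\max_b\varphi(\mC_b^*)\le\hat\lambda_j^+ .
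\]
Each end fails with probability less than $\delta/2$.

Finally, $\mC_S-\mC$ is $\rho(S^c)$ times the difference of the conditional means of $\vg\vg^T$ on $S$ and on $S^c$. If $\|\vg\|\le L$, both are positive semidefinite with norm at most $L^2$. Thus $\|\mC_S-\mC\|\le\tau L^2$, and Weyl's inequality finishes the proof.
\end{proof}

When the eigenvalues span many orders of magnitude, one can instead compare the replicates in a relative sense. Fix $\mu>0$, and on $\{\mM:\mM+\mu\mI\succ0\}$ consider the Thompson metric
\[
d_\mu(\mM,\mM')=\inf\bigl\{s\ge0:\ e^{-s}(\mM+\mu\mI)\preceq\mM'+\mu\mI\preceq e^{s}(\mM+\mu\mI)\bigr\}.
\]

\begin{corollary}
\label{cor:relative}
Let $\hat s=\max\{\xi,\max_bd_\mu(\mC_b^*,\hmC)\}$. There is a nonrandom admissible $S$ such that $d_\mu(\hmC,\mC_S)\le16\hat s$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $T(X)=\hmC$ and score $d_\mu(\mC^*,\hmC)$. In place of Lemma~\ref{lem:cone}, let $\sK$ be the open $d_\mu$-ball of radius $9r_1$ about the point given by Lemma~\ref{lem:center}. This ball is an open interval in the semidefinite order, hence convex, so it contains some $\mC_S$. On $G$ we get $d_\mu(\hmC,\mC_S)\le7r+9r_1\le16\hat s$.
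\end{proof}

\subsection{A converse}
\label{sec:converse}

An error estimator should also report a small error when the error is small. The next result shows this for every distribution. It does not use \eqref{eq:standing}.

\begin{theorem}
\label{thm:converse}
Let $\sU$ be an $n$-dimensional subspace, and let $0<d<\sqrt{\gamma/8}$. Suppose that the Monte Carlo estimate from $N_0$ samples satisfies
\begin{equation}
\label{eq:good}
\gap_n(\hmC)\ge\gamma,\qquad\dist(\sV_n(\hmC),\sU)\le d
\end{equation}
with probability at least $1-\varepsilon$. Run the procedure with $N=KN_0$ samples, where $K$ is a positive integer. Then, except with probability $(B+1)K\varepsilon+BN/(K+1)!$,
\[
\hat\gamma_n>\gamma/2,\qquad \hat r_n\le\max\{\xi,\ 6d/\sqrt\gamma\}.
\]
\end{theorem}

\begin{proof}
We write each replicate as an average of ordinary Monte Carlo estimates, in the spirit of Hoeffding's treatment of $U$-statistics~\cite{hoeffding}. A given index occurs more than $K$ times in a given resample with probability at most $\binom N{K+1}N^{-K-1}\le1/(K+1)!$. Assume that this happens for no index and no resample.

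Sort the indices of a resample and deal them cyclically into $K$ blocks. Each block receives $N_0$ distinct indices. The indices are independent of $X$, so each block yields a matrix with the law of the estimate from $N_0$ samples. The replicate is the average of these $K$ matrices. The matrix $\hmC$ is also an average of $K$ such matrices.

Except with probability $(B+1)K\varepsilon$, all block matrices satisfy \eqref{eq:good} and so lie in the set $\sK$ of Lemma~\ref{lem:cone}. By convexity, $\hmC$ and all replicates lie in $\sK$. Lemma~\ref{lem:cone}(b), the triangle inequality and $2\sqrt8<6$ give the claim.
\end{proof}

For fixed $B$, a factor $K$ of order $\log N_0/\log\log N_0$ makes $BN/(K+1)!$ tend to zero. So for gaps bounded away from zero, Theorems~\ref{thm:main} and~\ref{thm:converse} compare the bootstrap distance with the true error in both directions, up to constants, the backward error and this factor in the sample size.

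\subsection{Approximate gradients}

All results hold with $\vg$ equal to a finite difference or inexact adjoint gradient. They then concern the matrices built from that approximation. If $\|\nabla f\|\le L$ and $\|\vg-\nabla f\|\le h$, each such matrix is within $h(h+2L)$ of its exact counterpart, by the argument in~\cite[Section 3.1]{cg}. Resampling cannot detect this part of the error, which must be bounded separately.

\section{Practical approach to certification}
\label{sec:prac}

The theory supports the recipe of~\cite{cg} and adds one test to it. Separated eigenvalue intervals and a small subspace distance are not enough by themselves. The distance must be small \emph{compared with the square root of the relative gap}. Section~\ref{sec:bias} gives a function for which the first two checks pass and the computed direction is orthogonal to the true one.

There are two limitations. First, the constants in \eqref{eq:standing} are much larger than the values of $N$ and $B$ used in practice. We have shown that one choice of $N$ and $B$ is valid for all problems, but we have not established a numerical confidence level for, say, $N=28$ and $B=1000$. Second, if nothing is known about $f$, the removed inputs may matter. A bound such as $\|\vg\|\le L$ is what relates $\mC_S$ to $\mC$.

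\subsection{A step-by-step procedure}

Suppose that dimensions up to $k$ are of interest.
\begin{enumerate}
\item Sample $N$ gradients. Compute $\hmC$, its replicates and their eigenpairs.
\item For $n=1,\dots,k$, compute $\hat\gamma_n$ and $\hat r_n$ from \eqref{eq:stats}.
\item Accept a dimension $n$ only if $\hat r_n/\sqrt{\hat\gamma_n}$ is small, and use this ratio as the error indicator.
\item Report the corrected eigenvalue intervals \eqref{eq:interval}. If $\lambda_1(\hmC)/\lambda_n(\hmC)$ is very large, also report $\hat s$ from Corollary~\ref{cor:relative}.
\end{enumerate}
Theorem~\ref{thm:main} fixes $n$ and $\gamma$ in advance. To choose them from the data, apply it to all $n\le k$ and all $\gamma\in\{2^{-1},\dots,2^{-s}\}$, with $\delta/(ks)$ in place of $\delta$. The set $S$ then depends on the selected pair.

\section{Examples}
\label{sec:examples}

We specify each example by a finitely supported law for the gradient. Every such law occurs: let $\rho$ be uniform on disjoint closed boxes placed along one axis, and let $f$ be smooth and affine on each box. Throughout, $\delta$ and $B$ are fixed, $\tau=O(1/N)$, and $\xi$ is negligible. We write $w_j$ for the multiplicity of $\vx_j$ in a resample, with $w_j=1$ for $\hmC$. With probability tending to one as $N\to\infty$, all replicates have $\max_jw_j\le\log N$ and $\sum_jw_j^2\le3N$.

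\subsection{A gap created by bias}
\label{sec:bias}

Let $a=N^{-1/4}$ and $m=N^3+2$. With probability $1/2$, let $\vg=\sqrt{1+a}\,\ve_1$. Otherwise let $\vg=\ve_2\pm\sqrt{Na}\,\ve_i$, with a uniform sign and a uniform $i\in\{3,\dots,m\}$. Then
\[
\mC=\diag\Bigl(\frac{1+a}2,\ \frac12,\ \frac a{2N^2},\dots,\frac a{2N^2}\Bigr).
\]
Each $\mC_S$ is block diagonal. Its first entry is $(1+a)/2+O(1/N)$, and its other block has norm at most $1/(2-2\tau)$. So $\sV_1(\mC_S)$ is spanned by $\ve_1$ for every admissible $S$, once $N$ is large.

With probability tending to one, the sampled indices $i$ are distinct. Then $\hmC$ and every replicate consist of a first entry $(1+a)(1-p)$ and, apart from zeros, the block
\[
\begin{bmatrix}p&\vb^T\\ \vb&a\diag(w_j)\end{bmatrix},\qquad
b_j=\pm w_j\sqrt{a/N},\qquad p=\frac1N\sum_jw_j=\frac12+o(a).
\]
Here $j$ runs over the samples of the second kind. Since the $w_j$ are integers, $ap\le\|\vb\|^2\le3a$. Dropping the lower right corner shows that the largest eigenvalue of this block is at least
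\[
p+\|\vb\|^2/p-O(a^2)\ge\tfrac12+a-o(a).
\]
It is also at most $1/2+o(1)$. By interlacing, the other eigenvalues of the block are at most $a\log N=o(1)$. The leading eigenvector makes an angle with $\ve_2$ whose tangent is at most $\|\vb\|/(1/2-o(1))\le4\sqrt a$. The first entry is only $1/2+a/2+o(a)$.

Thus the bootstrap intervals for $\lambda_1$ and $\lambda_2$ are disjoint. With $\gamma=a/2$, we have
\[
\hat\gamma_1\ge\gamma,\qquad \hat r_1\le12\sqrt\gamma\to0,\qquad
\dist\bigl(\sV_1(\hmC),\sV_1(\mC_S)\bigr)=1 .
\]
So $\gamma^{-1/2}$ in Theorem~\ref{thm:main} cannot be replaced by any function that is $o(\gamma^{-1/2})$. Moreover, the uncorrected interval for $\lambda_1$ lies above every $\lambda_1(\mC_S)$ by $a/2-o(a)$ or more, which is at least a constant times $\hat r_1^2$. A quadratic correction is therefore needed in Theorem~\ref{thm:eig}.

\subsection{An ill-conditioned active block}

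Gaps are often read from a logarithmic plot, which measures them relative to $\lambda_n$ instead of $\lambda_1$. Theorem~\ref{thm:main} is false with that normalization.

Let $n-1=\lfloor N^{3/4}\rfloor$, $a=(n-1)/N$ and $m=n+1$. With probability $1/2$, let $\vg=\ve_{n+1}$. Otherwise let $\vg=R\,\ve_i\pm\sqrt{1+a}\,\ve_n$, with a uniform sign and a uniform $i<n$. Every matrix in question consists of an $n\times n$ block and a last diagonal entry. That entry is $1/2+o(a)$, and every $i$ occurs in every resample, with probability tending to one.

Fix a large $N$ and let $R\to\infty$. Then $n-1$ eigenvalues of the block diverge, and their eigenspace tends to the span of $\ve_1,\dots,\ve_{n-1}$. The remaining eigenvalue tends to the Schur complement of the first $n-1$ coordinates.

For $\hmC$ or a replicate, this Schur complement is
\[
(1+a)\Bigl(\frac12+o(a)-\frac1N\sum_{i<n}\frac{(\sum_{j\in I_i}\pm w_j)^2}{\sum_{j\in I_i}w_j}\Bigr),
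\]
where $I_i$ indexes the samples with index $i$. Given the sets $I_i$ and the weights, the terms of the sum are independent, with mean at least one and variance at most $2\log^2N$. So, with probability tending to one, the Schur complement is at most $1/2-a/2+o(a)$. It is then smaller than the last diagonal entry, and $\sV_n$ contains $\ve_{n+1}$.

For $\mC_S$, let $p_i^\pm$ be the mass that $S$ retains of index $i$ with each sign. The Schur complement is
\[
\frac{1+a}{\rho(S)}\sum_{i<n}\frac{4p_i^+p_i^-}{p_i^++p_i^-}\ge\frac{(1+a)(1/2-2\tau)}{\rho(S)} .
\]
This exceeds the last entry, which is at most $1/(2\rho(S))$. The convergence in $R$ is uniform in $S$, because $p_i^\pm\ge1/(4n)-\tau>0$. So $\sV_n(\mC_S)$ is orthogonal to $\ve_{n+1}$.

The error is therefore one. Yet $\hat r_n\to0$ as $R\to\infty$, and every replicate has $(\lambda_n-\lambda_{n+1})/\lambda_n\ge a/2$.

\subsection{Rare gradients}

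First we show that $\tau$ has the right order. Let $\delta\le1/4$ and $\tau_0=\log(1/(2\delta))/(2N)\le1/2$. Let $\vg=R\,\ve_2$ with probability $\tau_0$, where $R^2>2/\tau_0$, and let $\vg=\ve_1$ otherwise. With probability $(1-\tau_0)^N\ge2\delta$, all sampled gradients equal $\ve_1$, so $\hat\gamma_1=1$ and $\hat r_1=\xi$. But $\sV_1(\mC_S)$ is spanned by $\ve_2$ whenever $\rho(S)\ge1-\tau_0/2$. Thus Theorem~\ref{thm:main} fails for $\tau\le\tau_0/2$.

Next we show that the factor $K$ in Theorem~\ref{thm:converse} has the right order. With probability $1/2$, let $\vg=\sqrt2\,\ve_1$. Otherwise let $\vg=\sqrt{N_0/4}\,\ve_i$, with $i$ uniform in $\{2,\dots,m\}$ and $m=2^{N_0}$. The estimate from $N_0$ samples has leading eigenvector exactly $\ve_1$ and gap at least $1/2$, except with exponentially small probability.

Now take $N=KN_0$ with $K=o(\log N_0/\log\log N_0)$. The leading eigenvector of $\hmC$ is still $\ve_1$, with probability tending to one. The largest multiplicity among samples of the second kind is of order $\log N/\log\log N$ with probability tending to one~\cite{rs}, so it exceeds $8K$. The replicate then has an eigenvalue greater than $2$ in a direction orthogonal to $\ve_1$, while its eigenvalue along $\ve_1$ is at most $2$. Hence $\hat r_1=1$.

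\section{Summary and conclusions}

We have asked whether the accuracy of a Monte Carlo active subspace can be judged from the gradients used to compute it. It can, for every function and in every dimension. The bootstrap subspace distance, divided by the square root of the relative gap in the replicates, bounds the error up to an absolute constant once a set of inputs of probability $O(\log(1/\delta)/N)$ is removed. The same distances bound the bias of the eigenvalue intervals. When Monte Carlo is accurate, a logarithmic factor more samples lets the bootstrap confirm it. The examples show that these losses cannot be avoided. The main question left open is whether the constants, especially in the number of replicates, can be reduced to the sizes used in practice.

\end{document}
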